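# The price of β-mixing in conditional density estimation on dyadic partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional density is estimated from β-mixing observations by selecting a piecewise polynomial on a partition into dyadic rectangles. Under geometric mixing, the oracle inequality of Akakpo and Lacour charges each cell a factor $\log n$. We replace it by $\log(e/U)$, where $U$ is the total volume of the cells no larger than the given one, and we prove a matching lower bound partition by partition. The inequality extends to polynomial mixing of any order larger than one, and it allows arbitrarily small cells. Under geometric mixing alone, it yields the minimax rate without logarithmic loss on anisotropic and inhomogeneous Besov balls, throughout the range of compact embedding into $\mathbb L_2$.

## 1. Introduction

We study how much dependence costs when a conditional density $s$ is estimated on a data-driven partition. The closest work is that of Akakpo and Lacour [AL11]. Under geometric β-mixing, their Theorem 4.1, applied to partitions into dyadic rectangles, bounds the risk by a multiple of
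$$\min_m\Big\{\|s-s_m\|^2+\log(n)\frac{\#m}{n}\Big\}.\tag{1.1}$$
Here $\#m$ is the number of cells, $s_m$ is the piecewise polynomial projection of $s$, and all partitions are built on a grid of at most $\sqrt n/\log n$ cubes. The logarithm passes into the rates, and is removed there only under additional ρ-mixing or conditional independence assumptions. The restriction on the grid confines the results to Besov classes of continuous functions.

Related results rely either on a special dependence structure or on small collections of models. Lacour [Lac07] treats Markov chains with regular models. Sart works with Hellinger-type losses and reaches small smoothness indices, for Markov chains [Sar14] and for independent data [Sar17]. For marginal densities, Lerasle [Ler09, Ler11] allows polynomial mixing of order larger than 3, with polynomially many models, while Asin and Johannes [AJ16] select a single dimension parameter. Deb and Mukherjee [DM24] bound empirical processes under slow mixing through bracketing entropy. To our knowledge, the right variance term for irregular partitions under β-mixing alone has not been identified.

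We show that this term is a weighted number of cells. The weight of a cell is essentially the lag at which the mixing coefficients fall below the total volume of the cells no larger than it. Under geometric mixing, the resulting oracle inequality improves on (1.1) and has an optimal variance term. The logarithm cannot be deleted from (1.1), yet it disappears from the Besov rates. The same theorem covers $\beta_k=O(k^{-\theta})$ for every $\theta>1$, with an arbitrarily small loss in the exponent of the weight.

Section 2 defines the estimator. Section 3 contains the oracle inequality, the lower bound and the rates. Section 4 deals with an unknown mixing rate and states the limits of the results. The proofs are in Section 5.

## 2. Framework and estimation procedure

### 2.1. Framework and notation

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with values in $[0,1]^{d_1}\times[0,1]^{d_2}=[0,1]^d$. We observe $Z_1,\dots,Z_n$, with $n\ge3$. The density of $X_i$ is $f$, and $s(x,\cdot)$ is the density of $Y_i$ given $X_i=x$. We write $|K|$ for the volume of a set $K$, $\|\cdot\|$ for the $\mathbb L_2$-norm, and $\|t\|_f^2=\int t^2(x,y)f(x)\,dx\,dy$. We keep the boundedness condition of [AL11].

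**Assumption (B).** *$s\le M$ and $1/M'\le f\le M'$.*

Let $\mathcal M$ be the set of partitions obtained from $[0,1]^d$ by finitely many halvings of a cell along a coordinate. These are the partitions enumerated in [AL11, Section 3.2]. Fix an integer $r\ge0$. Let $S_m$ be the space of functions that are polynomial, with coordinate degrees at most $r$, on each cell of $m$, and let $s_m$ be the $\mathbb L_2$-projection of $s$ onto $S_m$. Expanding in Legendre polynomials gives $\|s_m\|_\infty\le\Lambda:=(r+1)^dM$.

### 2.2. Dependence assumption

The coefficient $\beta_k\in[0,1]$ is the total variation distance between the law of $((Z_i)_{i\le0},(Z_i)_{i\ge k})$ and the product of its two marginals. Set
$$\psi(y)=\min_{q\in\mathbb N^\star}(qy+\beta_q),\qquad \psi_n=\psi(1/n).$$
A *weight* is a continuous nonincreasing function $w$ on $(0,1]$ with $w(1)=1$.

**Assumption (D$w$).** *There are $A\ge1$ and $\varepsilon\in(0,1/2]$ such that, for $0<u\le v\le1$,*
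$$w(u)\le A(v/u)^{1-\varepsilon}w(v),\qquad\text{and}\qquad \beta_k\le Au^{1+\varepsilon}\ \text{ for all }k\ge Aw(u).$$

The assumption holds in the following cases.

| Dependence | $w(u)$ | Bound on $\psi_n$, up to a constant |
|---|---|---|
| independence | $1$ | $1/n$ |
| $\beta_k\le ae^{-bk}$ | $\log(e/u)$ | $\log(n)/n$ |
| $\beta_k\le a\exp(-bk^{1/\tau})$ | $\log^\tau(e/u)$ | $\log^\tau(n)/n$ |
| $\beta_k\le ak^{-\theta}$, $\theta>1$ | $u^{-\mu}$, for any $\mu\in(1/\theta,1)$ | $n^{-\theta/(1+\theta)}$ |

### 2.3. Penalized estimator

The *weighted dimension* of a partition $m$ is
$$\Delta(m)=\sum_{K\in m}w(U_K),\qquad\text{where}\quad U_K=\sum_{K'\in m,\ |K'|\le|K|}|K'|.$$
For a regular partition, $\Delta(m)=\#m$. We select within the finite collection
$$\mathcal M_n=\{m\in\mathcal M:\ \Delta(m)\le ne^{-\sqrt{\log n}}\},$$
using the contrast of [BCL07],
$$\gamma(t)=\frac1n\sum_{i=1}^n\gamma_t(Z_i),\qquad \gamma_t(x,y)=\int t^2(x,y')\,dy'-2t(x,y).$$
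Given $\kappa>0$, the pair $(\hat m,\tilde s)$ minimizes $\gamma(t)+\kappa\Delta(m)/n$ over $m\in\mathcal M_n$ and $t\in S_m$ with $\|t\|_\infty\le\Lambda$.

## 3. Main result

### 3.1. Oracle inequality

**Theorem 3.1.** *Under Assumptions (B) and (D$w$), there are $\kappa_0$ and $C$, depending only on $d,r,A,\varepsilon,M,M'$, such that for all $\kappa\ge\kappa_0$,*
$$\mathbb E\|s-\tilde s\|_f^2\le\min_{m\in\mathcal M_n}\Big\{3\|s-s_m\|_f^2+4\kappa\frac{\Delta(m)}n\Big\}+C\psi_n .$$

Consider geometric mixing and $n\ge55$. Every $m\in\mathcal M$ admitted in (1.1) belongs to $\mathcal M_n$ and satisfies $\Delta(m)\le\#m\log n$. Hence Theorem 3.1 implies (1.1). It gains the whole logarithm when the cells become rapidly rarer as their size decreases, which is the case for the partitions that approximate Besov functions.

### 3.2. Lower bound on one model

Let $m^+$ be obtained by halving each cell of $m$ along the last coordinate, so that $\Delta(m^+)=2\Delta(m)$. Given a nonincreasing sequence $\bar\beta_k\to0$, put $\bar q(u)=\min\{k\ge1:\bar\beta_k\le u\}$. Let $\mathcal R_n(m)$ be the minimax value of $\mathbb E\|s-\hat s\|^2$ over the stationary processes with $\beta_k\le\bar\beta_k$ for all $k$, $f\equiv1$, $s\le2$ and $s\in S_{m^+}$.

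**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every $m\in\mathcal M$,*
$$\mathcal R_n(m)\ge c\sum_{K\in m}\min\Big\{|K|,\frac{\bar q(U_K)}n\Big\}.$$

For $\bar\beta_k=ae^{-bk}$, the function $\bar q$ is of the same order as $w(u)=\log(e/u)$. So, if $m^+\in\mathcal M_n$ and the cells of $m$ have volume at least $\log(en)/n$,
$$c'\,\frac{\Delta(m)}n\le\mathcal R_n(m)\le C'\,\frac{\Delta(m)+\log n}n .$$
The variance term is therefore optimal, even against estimators that know $m$. It is likewise optimal for the third row of the table.

For example, cut a cube of volume about $n^{-1/8}$ into about $n^{1/4}$ equal cubes, and complete the partition with $O(\log n)$ cells. Then $\Delta(m)\asymp\#m\log n$. Thus no estimator satisfies (1.1) in $\mathbb L_2$ without the logarithm.

### 3.3. Rates of convergence

For $\boldsymbol\sigma\in(0,r+1)^d$ and $p>0$, set $\underline\sigma=\min_l\sigma_l$ and
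$$\alpha=\Big(\sum_{l=1}^d\frac1{\sigma_l}\Big)^{-1},\qquad \alpha'=\alpha-\Big(\frac1p-\frac12\Big)_+ .$$
In the notation of [AL11], $\alpha=H(\boldsymbol\sigma)/d$. Let $\mathcal D_k$ be the regular partition with side lengths $2^{-\lfloor k\underline\sigma/\sigma_l\rfloor}$, $1\le l\le d$, and let
$$\mathcal S(\boldsymbol\sigma,p,R)=\Big\{s:\ \inf_{t\in S_{\mathcal D_k}}\|s-t\|_p\le R2^{-k\underline\sigma}\ \text{ for all }k\ge0\Big\}.$$
By [Aka12, Proposition 2], this class contains a ball of the anisotropic Besov space $B^{\boldsymbol\sigma}_{p\infty}$ with radius proportional to $R$.

**Theorem 3.3.** *Let $\alpha'>0$. In (i) and (ii), the assumptions are those of Theorem 3.1 and $s\in\mathcal S(\boldsymbol\sigma,p,R)$. The constants do not depend on $n$ or $s$, nor on $R$ in (i).*

*(i) If $w(u)\le Au^{-\mu}$ for some $\mu\in(0,\alpha'/\alpha)$, and $n^{-1}\le R^2\le n^\alpha$, then*
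$$\mathbb E\|s-\tilde s\|^2\le C\big\{(Rn^{-\alpha})^{2/(1+2\alpha)}+\psi_n\big\}.$$

*(ii) If $w(u)=u^{-\mu}$ with $\alpha'/\alpha<\mu<1$, then*
$$\mathbb E\|s-\tilde s\|^2\le C\{n^{-\alpha p/(1+\mu\alpha p)}+\psi_n\}.$$

*(iii) Let $\theta>0$. For large $n$, the minimax risk over the stationary processes with $\beta_k\le k^{-\theta}$, $f\equiv1$, $s\le2$ and $s\in\mathcal S(\boldsymbol\sigma,p,R)$ is at least $cn^{-2\alpha/(1+2\alpha)}$. If $\alpha p<1$, it is also at least $cn^{-\alpha p/(1+\alpha p/\theta)}$.*

Under geometric mixing, (i) always applies. A single estimator then reaches the exact rate $n^{-2\alpha/(1+2\alpha)}$ for all $\alpha>(1/p-1/2)_+$. Under the same dependence assumption, Theorem 4.2 of [AL11] gives $(n/\log n)^{-2\alpha/(1+2\alpha)}$, and its conditions imply $\alpha>\max(1/p,1/2)$.

Under polynomial mixing, a suitable $\mu$ gives the exact rate as soon as $\theta>\theta_0:=\max(2\alpha,\alpha/\alpha')$. When $p\le2$ and $\alpha p<1$, this threshold is sharp: by (iii), no estimator reaches that rate if $\theta<\theta_0$. For these classes and $1<\theta<\theta_0$, letting $\mu\downarrow1/\theta$ in (ii) identifies the minimax exponent.

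## 4. Unknown dependence

### 4.1. Choosing the penalty from the data

Let $n\ge16$. On the first $\lfloor n/2\rfloor$ observations, compute $\tilde s$ for every $\kappa\le n$ in $\{1,2,4,\dots\}$ and every weight among $1$, $\log(e/u)$ and $u^{-i/\log n}$, $1\le i<\log n$. Let $\check s$ be the candidate with the smallest contrast on the remaining observations. This procedure requires only $M$ to be known.

**Corollary 4.1.** *Assume (B) and (D$w$), where $w(u)$ is $1$, $\log(e/u)$ or $u^{-\mu}$. Then, with $\Delta$ defined by this weight,*
$$\mathbb E\|s-\check s\|^2\le C\min_{m\in\mathcal M_{\lfloor n/2\rfloor}}\Big\{\|s-s_m\|^2+\frac{\Delta(m)}n\Big\}+C\psi_n\log\log n .$$

Under polynomial mixing, the remainder is unavoidable for such a procedure, apart from the factor $\log\log n$.

**Proposition 4.1.** *For every $\theta>0$ and $n$, there are two processes satisfying (B) with $M=M'=2$ under which the risks of any estimator add up to at least $cn^{-\theta/(1+\theta)}$. The first has $s\equiv1$ and $\beta_k\le k^{-\theta}$. The second is independent, and its conditional density is a histogram with $O(\log n)$ cells.*

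### 4.2. Remarks on the scope of the results

Theorem 3.1 uses the geometry of dyadic partitions, whereas Theorem 4.1 of [AL11] also allows other collections. Under the additional dependence assumptions of [AL11], the variance term obtained there is $\#m/n$, which may be smaller than ours. Under polynomial mixing, we do not reach the endpoint weight $u^{-1/\theta}$ of Theorem 3.2. Finally, our penalty is not additive over cells, and we do not claim a linear-time algorithm.

## 5. Proofs

### 5.1. Notation and preliminary lemmas

In Sections 5.1–5.3, constants depend only on $d,r,A,\varepsilon,M,M'$. The lemmas below and Proposition 5.1 use only stationarity, (D$w$) and the bound $MM'$ on the density of $Z_1$. For $I\subset\{1,\dots,n\}$, put
$$\nu_I(h)=\frac1n\sum_{i\in I}\big(h(Z_i)-\mathbb Eh(Z_i)\big),\qquad \nu=\nu_{\{1,\dots,n\}}.$$

We use Berbee's coupling in the following form [Vie97, proof of Proposition 5.1]. Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. There are variables $Z_i^{(q)}$ with $\mathbb P(Z_i^{(q)}\ne Z_i)\le\beta_q$ such that each block keeps its law, the odd blocks are independent, and the even blocks are independent. Their empirical process is denoted by $\nu_I^{(q)}$.

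Let $N_m(v)$ be the largest number of cells of $m$ with total volume at most $v$. Set $v_{-1}=1$ and $v_l=\inf\{u:w(u)\le2^l\}$ for $l\ge0$.

**Lemma 5.1.** *For $l\ge0$, $v\in(0,1]$ and $m\in\mathcal M$,*
$$\sum_{i\ge l}2^iv_i\le C2^lv_l,\qquad w(v)N_m(v)\le C\Delta(m),\qquad\sum_{i\ge-1}2^iN_m(v_i)\le C\Delta(m).$$

*Proof.* If $i\ge l$ and $v_i>0$, then $w(v_i)=2^i$ and $w(v_l)=2^l$. So (D$w$) gives $v_i\le Cv_l2^{-(i-l)/(1-\varepsilon)}$, which proves the first bound.

Let $u_j$ be the total volume of the cells of volume $2^{-j}$, and let $\bar u_j=\sum_{i\ge j}u_i$. Omitting null terms,
$$N_m(v)\le\sum_j2^j\min(\bar u_j,v),\qquad \sum_j2^j\bar u_jw(\bar u_j)\le\sum_j2^j\sum_{i\ge j}u_iw(\bar u_i)\le2\Delta(m).$$
The second bound follows because $w(v)\min(u,v)\le Auw(u)$. For the third, note that $N_m(1)\le\Delta(m)$ and that $\sum_{i\ge0}2^i\min(u,v_i)\le Cuw(u)$. To see the latter, split the sum at the first $l$ with $2^l\ge w(u)$, for which $v_l\le u$, and use the first bound. □

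**Lemma 5.2.** *Let $\eta>0$, $v\in(0,1]$ and $N\in\mathbb N^\star$. Consider the families $F$ of total volume at most $v^{1+\eta}$ such that $F\subset m$ for some $m\in\mathcal M$ with $N_m(v)\le N$. Each has at most $N$ members, and there are at most $e^{C(\eta)N}$ of them.*

*Proof.* The first claim is clear. View $m$ as the set of leaves of a binary tree whose nodes of generation $i$ have volume $2^{-i}$. The *skeleton* consists of the members of $F$ and their ancestors. The *height* of a skeleton node is its distance to its nearest descendant in $F$. Let $h=\lfloor\eta\log_2(1/v)\rfloor$.

The $h$-th ancestors of the members of $F$ (or the root, if it is reached earlier) cover a volume at most $2^hv^{1+\eta}\le v$. They contain at most $N$ leaves, so at most $2N$ nodes have height at most $h$.

A node of height $k\ge1$ has a child of height $k-1$. The number of nodes of height $k$ is thus nonincreasing in $k$, and at most $2N/(h+1)$ nodes have height $h$. Nodes of one generation are disjoint, so each generation has at most $2N/(h+1)$ nodes of height at least $h$.

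The generations with $2^i\le N$ contain at most $2N$ nodes in all. So do those with $2^i\ge2N/v$, since at most $N$ leaves have volume at most $v/(2N)$. At most $2+\log_2(1/v)$ generations remain. The skeleton therefore has at most
$$6N+2N\,\frac{2+\log_2(1/v)}{h+1}\le(10+2/\eta)N$$
nodes. List them in depth-first order. For each, record either that it belongs to $F$, or its cutting direction and which of its children are in the skeleton. This word on $3d+1$ letters determines $F$. □

The next lemma is a form of the covariance inequality used by Viennet [Vie97].

**Lemma 5.3.** *There are functions $0\le\varphi_k\le2MM'$ with $\int\varphi_k\le2\beta_k$ such that, with $\varphi=MM'+2\sum_{k\ge1}\varphi_k$ and $\|h\|_\varphi^2=\int h^2\varphi$,*
$$\operatorname{Var}\Big(\sum_{i\in I}h(Z_i)\Big)\le\#I\,\|h\|_\varphi^2$$
*for every $I$ and every bounded $h$.*

*Proof.* Let $P$ and $P_k$ be the laws of $Z_0$ and $(Z_0,Z_k)$. Let $\varphi_k$ be the density of the average of the two marginals of $|P_k-P\otimes P|$. It has the stated bounds. Since $2|h(z)h(z')|\le h^2(z)+h^2(z')$, we have $|\operatorname{Cov}(h(Z_0),h(Z_k))|\le\int h^2\varphi_k$. □

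The common refinement of two anisotropic partitions can have $\#m\cdot\#m'$ cells, so we cannot compare two models cell by cell. We use instead tensor products of Alpert's wavelets [Alp93].

For a dyadic interval $J$, let $W_J$ consist of the functions supported in $J$ that are polynomials of degree at most $2r$ on each half of $J$ and, if $J\ne[0,1]$, are orthogonal to all polynomials of that degree. For a dyadic rectangle $Q=J_1\times\dots\times J_d$, let $P_Q$ be the orthogonal projection onto $W_Q=\bigotimes_lW_{J_l}$. The spaces $W_Q$ have bounded dimension and form an orthogonal decomposition of $\mathbb L_2$. Moreover, $\|h\|_\infty\le C|Q|^{-1/2}\|h\|$ on $W_Q$.

For a family $F$ of disjoint dyadic rectangles, let $S'_F$ be spanned by the functions $t\mathbf 1_K$, where $K\in F$ and $t$ is a polynomial of coordinate degrees at most $2r$. Applying the vanishing moments in each coordinate gives
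$$P_Q(t\mathbf 1_K)=0\quad\text{unless }K\subset Q.\tag{5.1}$$

The following lemma rests on a weighted square function inequality in the spirit of [CWW85]. Grouping rectangles by the sets that contain them goes back to [CF80].

**Lemma 5.4.** *There are sets $O_0\supset O_1\supset\cdots$ with $|O_l|\le v_l^{1+\varepsilon}$ such that $\|h\|_\varphi^2\le C2^l\|h\|^2$ whenever $h$ is a finite sum of elements of spaces $W_Q$ with $Q\not\subset O_l$.*

*Proof.* Let $\tau=1+\varepsilon/2$. For a function $\phi\ge1$ on $[0,1]$, put $\phi_J^*=\max_{J'\supset J}(|J'|^{-1}\int_{J'}\phi^\tau)^{1/\tau}$, the maximum being over dyadic intervals. We first prove that, for finite expansions in one variable,
$$\int h^2\phi\le C\sum_J\phi_J^*\|P_Jh\|^2.\tag{5.2}$$
We may assume $\phi\in\mathbb L_\tau$. Let $h_k$ be the sum of the $P_Jh$ with $2^k\le\phi_J^*<2^{k+1}$, and let $E_i=\{2^i\le\phi<2^{i+1}\}$. We claim that
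$$\int_{E_i}h_k^2\phi\le C2^{-(\tau-1)|i-k|}\,2^k\|h_k\|^2.\tag{5.3}$$
This is immediate if $i\le k+1$. Suppose that $i\ge k+2$ and $h_k\ne0$. Up to a null set, $E_i$ is covered by the maximal dyadic intervals $J$ on which the mean of $\phi^\tau$ is at least $2^{(k+1)\tau}$. These differ from $[0,1]$ because $h_k\ne0$. By maximality, the mean is at most $2\cdot2^{(k+1)\tau}$, so $|E_i\cap J|\le C2^{(k-i)\tau}|J|$. On such a $J$, the function $h_k$ is a polynomial, so $\sup_Jh_k^2\le C|J|^{-1}\int_Jh_k^2$. This gives (5.3). The triangle inequality on each $E_i$, followed by Young's convolution inequality, gives (5.2).

Let $\mathsf M_j\phi$ be the $\tau$-th root of the dyadic maximal function of $\phi^\tau$ in the $j$-th variable, and let $\mathsf M=\mathsf M_d\cdots\mathsf M_1$. Apply (5.2) in the first variable with weight $\varphi$, then in the second with the weights $\varphi^*_{J_1}\le\inf_{z_1\in J_1}\mathsf M_1\varphi$, and so on. We obtain
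$$\|h\|_\varphi^2\le C\sum_Q\big(\inf_Q\mathsf M\varphi\big)\|P_Qh\|^2.$$
It remains to bound the volume of $O_l=\{\mathsf M\varphi>C_02^l\}$ for a large constant $C_0$.

For $k\ge A2^i$ we have $\beta_k\le Av_i^{1+\varepsilon}$, hence $\|\varphi_k\|_{1+\varepsilon}\le Cv_i$. By Lemma 5.1,
$$\varphi\le C2^l+\varphi^{(l)},\qquad\text{where}\quad\varphi^{(l)}=2\sum_{k\ge A2^l}\varphi_k\quad\text{and}\quad\|\varphi^{(l)}\|_{1+\varepsilon}\le C2^lv_l.$$
The operator $\mathsf M$ is monotone and sublinear, and it fixes constants. It is bounded on $\mathbb L_{1+\varepsilon}$ by Doob's inequality. Markov's inequality then gives $|O_l|\le v_l^{1+\varepsilon}$ for $C_0$ large enough. □

The last lemma uses a block length that varies along a chain. This idea is due to Doukhan, Massart and Rio [DMR95]; see also [Pou24] for generic chaining under mixing. Let $\mathbb W$ be an isonormal Gaussian process on $\mathbb L_2$.

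**Lemma 5.5.** *Let $T$ be a totally bounded subset of the unit ball of $\mathbb L_\infty$, with $0\in T$. Let $H_i$ be the logarithm of the number of $\mathbb L_\infty$-balls of radius $2^{-i}$ needed to cover $T$, and let $G(T)=\mathbb E\sup_{g\in T}\mathbb W(g\sqrt\varphi)$. Then, for every $I$,*
$$\mathbb E\sup_{g\in T}|\nu_I(g)|\le C\frac{G(T)}{\sqrt n}+C\sum_{i\ge1}2^{-i}\psi\Big(\frac{1+H_i}n\Big).$$

*Proof.* We may assume that $T$ is finite. The majorizing measure theorem [Tal14, Theorem 2.4.1] provides nested partitions $\mathcal A_k$ of $T$ with $\mathcal A_0=\{T\}$, $\#\mathcal A_k\le2^{2^k}$ and
$$\sup_g\sum_k2^{k/2}\operatorname{diam}_\varphi\mathcal A_k(g)\le CG(T),$$
where $\mathcal A_k(g)$ is the part containing $g$. Put $\bar H_i=\sum_{l=1}^i(1+H_l)$. There are also nested partitions $\mathcal B_i$ with $\log\#\mathcal B_i\le\bar H_i$, whose parts have $\mathbb L_\infty$-diameter at most $2^{1-i}$.

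Let $i(k)=\max\{i\ge0:\bar H_i<2^k\}$. Choose a point in each part of $\mathcal A_k\vee\mathcal B_{i(k)}$, and let $\pi_kg$ be the point of the part containing $g$, with $\pi_0g=0$. The increments $h_k=\pi_{k+1}g-\pi_kg$ add up to $g$. As $g$ varies, $h_k$ takes at most $\exp(2^{k+2})$ values. Also $\|h_k\|_\varphi\le\operatorname{diam}_\varphi\mathcal A_k(g)$ and $\|h_k\|_\infty\le2^{1-i(k)}$.

Let $q_i$ achieve the minimum in $\psi(\bar H_{i+1}/n)$. The sum of the $h_k$ with $i(k)=i$ telescopes, and its supremum norm is at most $2^{1-i}$. Replacing $\nu_I$ by $\nu_I^{(q_i)}$ on this sum makes an error whose supremum over $g$ has mean at most $2^{2-i}\beta_{q_i}$.

Now apply Bernstein's inequality to the odd and even blocks, using Lemma 5.3. For $t\ge1$, with probability at least $1-4\sum_k\exp(2^{k+2}-2^{k+3}t)\ge1-Ce^{-t}$, we have for all $g$ and $k$
$$|\nu_I^{(q_{i(k)})}(h_k)|\le Ct\Big(\frac{2^{k/2}\|h_k\|_\varphi}{\sqrt n}+\frac{2^{-i(k)}q_{i(k)}2^k}n\Big).$$
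We have $\sum_{k:\,i(k)=i}2^k\le2\bar H_{i+1}$. Summing over $k$ and integrating in $t$ thus gives the bound
$$CG(T)/\sqrt n+C\sum_{i\ge0}2^{-i}\psi(\bar H_{i+1}/n).$$
The function $\psi$ is concave and nonnegative, hence subadditive, and the lemma follows. □

### 5.2. Proof of Theorem 3.1

For $x\ge1$, let $T(x)$ be the set of functions $g$ with $\|g\|_\infty\le1$ and $\|g\|^2\le x/n$ that belong to $S'_m+S'_{m'}$ for some $m,m'\in\mathcal M$ with $\Delta(m),\Delta(m')\le x$. The main estimate is the following, whose proof is given in Section 5.3.

**Proposition 5.1.** *If $1\le x\le C_1ne^{-\sqrt{\log n}}$, then for every $I$,*
$$\mathbb E\sup_{g\in T(x)}|\nu_I(g)|\le C(x/n+\psi_n),$$
*where $C$ also depends on $C_1$.*

We first deduce that, for each $c>0$, there is $C_c$ such that
$$\mathbb E\sup\Big[|\nu(g)|-c\|g\|^2-C_c\frac{\Delta(m)+\Delta(m')}n\Big]_+\le C_c\psi_n,\tag{5.4}$$
where the supremum is over $m,m'\in\mathcal M_n$ and $g\in S'_m+S'_{m'}$ with $\|g\|_\infty\le1$.

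Choose $q$ with $\psi_n=q/n+\beta_q$. Replacing $\nu$ by $\nu^{(q)}$ costs at most $2\beta_q$. It is then enough to treat $\nu_I^{(q)}$, where $I$ is the union of the odd blocks or of the even blocks.

Put $\delta_k^2=2^k\psi_n$, for $k$ from $0$ to the first index with $\delta_k^2\ge e^{-\sqrt{\log n}}$. Assumption (D$w$) implies $\beta_j\le C/j$, so $1/n\le\psi_n\le Cn^{-1/2}$. Proposition 5.1 thus applies to each $x=n\delta_k^2$. Using the coupling again, the variables
$$\zeta_k=\delta_k^{-2}\sup_{g\in T(n\delta_k^2)}|\nu_I^{(q)}(g)|$$
have bounded expectations.

Let $Y$ be the supremum of the absolute values of sums of independent centred terms, bounded by $B$ and of total variance at most $V$. Talagrand's inequality [Mas07, (5.50)] gives $\mathbb P(Y>C(\mathbb EY+\sqrt{Vy}+By))\le e^{-y}$. For the block sums we can take $B=2q/n\le2\psi_n$ and $V=Cq\delta_k^2/n\le C\psi_n\delta_k^2$. Therefore
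$$\mathbb P\big(\zeta_k>C_2(1+y)\big)\le e^{-2^ky},\qquad\text{whence}\qquad\sum_k\delta_k^2\,\mathbb E(\zeta_k^2-4C_2^2)_+\le C\psi_n.$$

Given $m$, $m'$ and $g$, take the least $k$ with $n\delta_k^2\ge\max(\Delta(m),\Delta(m'))$. Then $g/\max(1,\|g\|/\delta_k)$ belongs to $T(n\delta_k^2)$, so
$$|\nu_I^{(q)}(g)|\le\zeta_k\delta_k^2+\zeta_k\delta_k\|g\|\le\frac c2\|g\|^2+C'_c(1+\zeta_k^2)\delta_k^2 .$$
Since $\delta_k^2\le\psi_n+2(\Delta(m)+\Delta(m'))/n$, this proves (5.4).

Inequality (5.4) also holds for the centred empirical process $\nu'(g)$ of the variables $\int g(X_i,y)\,dy$. Indeed, let $Y_i'$ be independent uniform variables on $[0,1]^{d_2}$, independent of $(Z_i)$. The process $(X_i,Y_i')$ has density at most $M'$ and mixing coefficients at most $\beta_k$. Apply (5.4) to it, then use Jensen's inequality conditionally on the data.

Now fix $m\in\mathcal M_n$. Comparing $(\hat m,\tilde s)$ with $(m,s_m)$ gives
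$$\|s-\tilde s\|_f^2\le\|s-s_m\|_f^2+2\nu(\tilde s-s_m)-\nu'(\tilde s^2-s_m^2)+\kappa\frac{\Delta(m)-\Delta(\hat m)}n .$$
The functions $(\tilde s-s_m)/(2\Lambda)$ and $(\tilde s^2-s_m^2)/\Lambda^2$ lie in $S'_{\hat m}+S'_m$, are bounded by 1, and have $\mathbb L_2$-norm at most $C\|\tilde s-s_m\|_f$. By (5.4) with $c$ small, the two empirical terms add up to at most
$$\tfrac14\|\tilde s-s_m\|_f^2+\kappa_0\frac{\Delta(m)+\Delta(\hat m)}n+\Xi,\qquad\text{with }\mathbb E\,\Xi\le C\psi_n.$$
For $\kappa\ge\kappa_0$, it follows that $\frac12\|s-\tilde s\|_f^2\le\frac32\|s-s_m\|_f^2+2\kappa\Delta(m)/n+\Xi$. □

### 5.3. Proof of Proposition 5.1

Write $\delta^2=x/n$ and $T=T(x)$. We bound the two terms of Lemma 5.5.

*Step 1: the Gaussian term.* Put $O_{-1}=[0,1]^d$. For $l\ge-1$, let $\Pi_l$ be the sum of the $P_Q$ with $Q\subset O_l$ and $Q\not\subset O_{l+1}$. These projections are mutually orthogonal and add up to the identity.

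Let $g\in T$ be associated with $m,m'$, and set $N_l=N_m(v_l)+N_{m'}(v_l)$. By Lemma 5.1, $\sum_l2^lN_l\le Cx$. By (5.1), $\Pi_lg$ belongs to $E=\Pi_l(S'_F+S'_{F'})$, where $F$ and $F'$ consist of the cells of $m$ and $m'$ contained in $O_l$. In particular, $\Pi_lg=0$ if $N_l=0$, which is the case when $2^l>Cx$.

By Lemma 5.2, for given $l$ and $N_l=N\ge1$, there are at most $e^{CN}$ possible spaces $E$, each of dimension at most $CN$. By Lemma 5.4, for $h\in E$,
$$|\mathbb W(h\sqrt\varphi)|\le\chi_E\|h\|_\varphi\le C2^{l/2}\chi_E\|h\|,$$
where $\chi_E^2$ is chi-square with $\dim E$ degrees of freedom. Since $\mathbb Ee^{\chi_E^2/4}=2^{\dim E/2}$, the variable $\xi_l=\sup_{N,E}(\chi_E^2-C_3N)_+$ has mean at most $C$ when $C_3$ is large. The Cauchy–Schwarz inequality gives
$$\mathbb W(g\sqrt\varphi)\le C\sum_l2^{l/2}(N_l+\xi_l)^{1/2}\|\Pi_lg\|\le C\delta\Big(x+\sum_{l:\,2^l\le Cx}2^l\xi_l\Big)^{1/2}.$$
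Hence $G(T)/\sqrt n\le C\delta^2$.

*Step 2: entropy in supremum norm.* Fix $i\ge1$ and put
$$a=2^{-i},\qquad\eta=\varepsilon/4,\qquad L=(\log n)^{2d},\qquad v=\min\big\{1,(L\delta^2/a^2)^{1/(1+\eta)}\big\}.$$
By Lemma 5.1, all the partitions involved satisfy $N_m(v)\le N:=\lceil Cx/w(v)\rceil$. We claim that
$$H_i\le CiN.\tag{5.5}$$
It suffices to find $e^{CN}$ linear spaces of dimension at most $CN$ such that each $g\in T$ is within $a/2$ of one of them in $\mathbb L_\infty$. Indeed, the ball of radius 2 in a normed space of dimension $D$ is covered by $(1+8/a)^D$ balls of radius $a/2$. If $v=1$, the spaces $S'_m+S'_{m'}$ will do, by Lemma 5.2.

If $v<1$, let $j$ be the least integer with $2^j\ge2N/v^{1+\eta}$. Then $1\le j\le C\log n$. Let $t=c\,a2^{-j/2}j^{1-d}$ with $c$ small, and split $g=\sum_QP_Qg$ into three parts.

- *The terms with $|Q|\le2^{-j}$.* By (5.1), only cells of volume at most $2^{-j}$ contribute. Each partition has at most $N$ such cells, since $N+1$ of them would have total volume at most $v$. Their total volume is thus at most $v^{1+\eta}$. By Lemma 5.2, this part lies in one of $e^{CN}$ spaces of dimension at most $CN$.

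- *The terms with $|Q|>2^{-j}$ and $\|P_Qg\|>t$.* Since $2^j\le4Na^2/(L\delta^2)$, their number is at most $\delta^2/t^2\le CN/\log^2n$. They are chosen among at most $n^C$ rectangles. This part also lies in one of $e^{CN}$ spaces of dimension at most $CN$.

- *The remaining terms.* A point belongs to at most $(k+1)^{d-1}$ dyadic rectangles of volume $2^{-k}$. The supremum norm of this part is therefore at most $Ctj^{d-1}2^{j/2}\le a/2$.

This proves (5.5).

*Step 3: summation.* By (5.5) and subadditivity,
$$\psi\big((1+H_i)/n\big)\le Ci\big[\psi(\delta^2/w(v))+\psi_n\big].$$
Take $q=\lceil Aw(av)\rceil\le Ca^{\varepsilon-1}w(v)$ in the definition of $\psi$. Assumption (D$w$) gives
$$a\,\psi(\delta^2/w(v))\le Ca^\varepsilon\delta^2+Aa^{2+\varepsilon}v^{1+\varepsilon}.$$
Since $v\le1$ and $(1+\eta)^2\le1+\varepsilon$, we have $v^{1+\varepsilon}\le(L\delta^2/a^2)^{1+\eta}$. The assumption on $x$ ensures that $L^{1+\eta}\delta^{2\eta}\le C$. The last display is thus at most $Ca^{\varepsilon/2}\delta^2$. Summing over $i$, the second term of Lemma 5.5 is at most $C(\delta^2+\psi_n)$. □

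### 5.4. Proofs of Theorem 3.2 and Proposition 4.1

Let $h_K$ equal $1$ and $-1$ on the two halves of $K$ along the last coordinate, and $0$ outside $K$.

**Lemma 5.6.** *Let $F$ be a finite family of disjoint dyadic rectangles. Let $q_K\in\mathbb N^\star$ satisfy $\sum_{K:\,q_K>k}|K|\le\bar\beta_k$ for all $k\ge1$. There are stationary processes indexed by $\omega\in\{-1,1\}^F$, with $\beta_k\le\bar\beta_k$, $f\equiv1$ and*
$$s_\omega=1+\sum_{K\in F}\omega_Kc_Kh_K,\qquad c_K^2\le\tfrac1{16}\min\{1,q_K/(n|K|)\},$$
*over which the minimax risk is at least $c\sum_{K\in F}\min\{|K|,q_K/n\}$, for an absolute constant $c>0$.*

*Proof.* Put $a_K=\frac12\min\{1,q_K/(n|K|)\}^{1/2}$. Independently for each $(t,K)\in\mathbb Z\times F$, start an *episode* of type $K$ at time $t$ with probability $|K|/(2q_K)$. It covers the times $t,\dots,t+q_K-1$ and carries an independent mark with density $(\mathbf 1_K+\omega_Ka_Kh_K)/|K|$.

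Let $\pi_K$ be the probability that a given time is covered by exactly one episode and that this episode has type $K$. The mean number of episodes covering that time is at most $1/2$, so $|K|/4\le\pi_K\le|K|/2$.

If exactly one episode covers time $i$, let $Z_i$ be its mark. Otherwise, draw $Z_i$ independently from the *background* density, which is proportional to $1-\sum_K\pi_K\mathbf 1_K/|K|$. This process is stationary. Its marginal density is $s_\omega$ with $c_K=a_K\pi_K/|K|$, and $f\equiv1$ because $\int h_K\,dy=0$.

Resample independently all the episode variables with $t\le0$. This produces a copy of $(Z_i)_{i\ge k}$ that is independent of $(Z_i)_{i\le0}$. It differs from the original only if an old or new episode started at some $t\le0$ reaches time $k$. Hence $\beta_k\le2\sum_{K:\,q_K>k}|K|/2\le\bar\beta_k$.

Changing $\omega_K$ affects only the marks of type $K$. The mean number of such episodes meeting $\{1,\dots,n\}$ is at most $(n+q_K)|K|/(2q_K)$. Each contributes a Kullback–Leibler divergence $a_K\log\frac{1+a_K}{1-a_K}\le3a_K^2$. The divergence between neighbouring laws of the sample is thus at most $3/4$. Assouad's lemma [Tsy09, Theorem 2.12] bounds the minimax risk from below by a constant times $\sum_Kc_K^2|K|$, and $c_K\ge a_K/4$. □

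*Proof of Theorem 3.2.* Take $F=m$ and $q_K=\bar q(U_K)$. If $K_0$ is a largest cell with $q_{K_0}>k$, then $\sum_{K:\,q_K>k}|K|\le U_{K_0}<\bar\beta_k$. So Lemma 5.6 applies. □

*Proof of Proposition 4.1.* Let $u=n^{-\theta/(1+\theta)}$. Use the above construction with a single rectangle $K=K_1\times[0,1]^{d_2}$ such that $u/2<|K|\le u$, and with $q_K=\lceil u^{-1/\theta}\rceil$. Put $\pi'=\pi_K/|K|\in[1/4,1/2]$. This time, give the marks the density $(\mathbf 1_K+h_K)/|K|$, and take the background proportional to $1-\pi'(\mathbf 1_K+h_K)$. The resulting law $\mathbb P_0$ has $f\equiv1$, $s\equiv1$ and $\beta_k\le k^{-\theta}$.

Let $\mathbb P_1$ be the law of independent draws from the background. It satisfies (B) with $M=M'=2$. Its conditional density is $s_1=1-\pi'h_K/(1-\pi')$, which is a histogram with $O(\log n)$ cells, and $\|s_1-1\|^2\ge|K|/9$.

No episode meets $\{1,\dots,n\}$ with probability at least $\exp(-(n+q_K)|K|/q_K)\ge e^{-2}$. So $\mathbb P_0\ge e^{-2}\mathbb P_1$ on the sample, and
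$$\mathbb E_0\|\hat s-1\|^2+\mathbb E_1\|\hat s-s_1\|^2\ge\tfrac12e^{-2}\|s_1-1\|^2\ge cu.\qquad\square$$

### 5.5. Proof of Theorem 3.3

Let $V_k$ be the volume of a cell of $\mathcal D_k$. Then $V_k^\alpha\asymp2^{-k\underline\sigma}$ and $2\le V_k/V_{k+1}\le2^d$. For the upper bounds we may assume $p\le2$, so that $\alpha'=\alpha+1/2-1/p$. For $K\in\mathcal D_k$, let $e_K=\|(s-s_{\mathcal D_k})\mathbf 1_K\|^2$. We first check that
$$\sum_{K\in\mathcal D_k}e_K^{p/2}\le CR^pV_k^{\alpha'p}.\tag{5.6}$$
Choose $t_i\in S_{\mathcal D_i}$ with $\|s-t_i\|_p\le CRV_i^\alpha$, and write $[h]_k=(\sum_{K\in\mathcal D_k}\|h\mathbf 1_K\|^p)^{1/p}$. For $i\ge k$, the equivalence of norms on polynomials gives
$$[t_{i+1}-t_i]_k\le[t_{i+1}-t_i]_{i+1}\le CV_i^{1/2-1/p}\|t_{i+1}-t_i\|_p\le CRV_i^{\alpha'}.$$
Since $[\cdot]_k^{\min(p,1)}$ is subadditive and $\alpha'>0$, we get $[s-t_k]_k\le CRV_k^{\alpha'}$, hence (5.6).

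We now run the refinement algorithm of [DY90, Aka12], with thresholds adjusted to the weight. Put $V_*=(nR^2)^{-1/(1+2\alpha)}$, let $k_0$ be the first index with $V_k\le V_*$, and define
$$y_k=(V_k/V_*)^{(1+2\alpha)p/(2-\mu p)},\qquad\lambda_k=y_k^{-\mu}/n.$$
These quantities satisfy
$$y_k=R^pV_k^{1+\alpha'p}\lambda_k^{-p/2}.\tag{5.7}$$
Starting from $\mathcal D_{k_0}$, replace any current cell $K\in\mathcal D_k$ with $e_K>\lambda_k$ by its subcells in $\mathcal D_{k+1}$. Since $e_K\le M^2V_k$, this stops at the latest at the first $k_1\ge k_0$ with $\lambda_{k_1}\ge M^2V_{k_1}$. Let $m\in\mathcal M$ be the final partition.

By (5.6) and (5.7), the cells split at stage $k$ have total volume at most $Cy_k$. Moreover, $y_{k-1}\le Cy_k$ and $y_{k_0}\ge c$. So the cells of $m\cap\mathcal D_k$ have total volume $u_k\le Cy_k$. Each of them satisfies $e_K\le\lambda_k$ and $w(U_K)\le Au_k^{-\mu}$. Therefore
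$$\|s-s_m\|^2+\frac{\Delta(m)}n\le C\sum_{k=k_0}^{k_1}\frac{y_k\lambda_k}{V_k}=\frac C{nV_*}\sum_{k=k_0}^{k_1}\Big(\frac{V_k}{V_*}\Big)^{2p(\alpha'-\mu\alpha)/(2-\mu p)}.$$

In case (i), the exponent is positive, and the bound is $C/(nV_*)=C(Rn^{-\alpha})^{2/(1+2\alpha)}$.

In case (ii), the last term dominates. For large $n$ we have $k_1>k_0$, so $\lambda_{k_1}\asymp V_{k_1}$ and the bound is $Cy_{k_1}$. By (5.7), $y_{k_1}\asymp V_{k_1}^{\alpha p}$, while $V_{k_1}\asymp y_{k_1}^{-\mu}/n$. Hence $y_{k_1}\asymp n^{-\alpha p/(1+\mu\alpha p)}$.

In both cases, $\Delta(m)/n$ is bounded by a constant times a fixed negative power of $n$. So $m\in\mathcal M_n$ for large $n$, and Theorem 3.1 applies. The remaining values of $n$ are absorbed into $C$, because the loss is bounded.

For (iii), apply Lemma 5.6 with $F\subset\mathcal D_k$. Each $s_\omega$ is piecewise constant on $\mathcal D_{k+\lceil\sigma_d/\underline\sigma\rceil}$. It therefore belongs to $\mathcal S(\boldsymbol\sigma,p,R)$ as soon as $\|s_\omega-1\|_p\le cRV_k^\alpha$ with $c$ small.

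For the first bound, take $F=\mathcal D_k$ and $q_K=1$, with $V_k/V_*$ bounded but large enough. Then $\|s_\omega-1\|_\infty\le(nV_k)^{-1/2}\le cRV_k^\alpha$, and the risk is at least of order $1/(nV_*)$.

For the second, take $V_k\asymp n^{-1/(1+\alpha p/\theta)}$ and a small constant $c_0$. Since $\alpha p<1$, for large $n$ we can choose $F$ with total volume $u\in[c_0V_k^{\alpha p}/2,\,c_0V_k^{\alpha p}]$. Then $\|s_\omega-1\|_p\le u^{1/p}\le cRV_k^\alpha$. Let $q_K=\lceil u^{-1/\theta}\rceil$, which is of order $nV_k$. Lemma 5.6 applies with $\bar\beta_j=j^{-\theta}$, and gives a risk at least of order $u$. □

### 5.6. Proof of Corollary 4.1

Let $\ell_t=\gamma_t-\gamma_s$, and let $\hat\ell(t)$ be its mean over the validation sample. For $\|t\|_\infty\le\Lambda$, we have $|\ell_t|\le C$, $\mathbb E\ell_t(Z_1)=\|t-s\|_f^2$ and $\mathbb E\ell_t^2(Z_1)\le C\|t-s\|_f^2$.

Choose $q$ with $\psi_n=q/n+\beta_q$. If $q>n/4$, the result is trivial. Otherwise, discard the first $q$ terms of the centred validation sums. By Berbee's coupling, replace the other validation variables by a copy independent of the training sample, and then couple that copy by blocks of length $q$. These changes cost at most $C\psi_n$ in expectation, uniformly in $t$.

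Conditionally on the training sample, apply Bernstein's inequality with a union bound over the $O(\log^2n)$ candidates. It shows that
$$\Xi=\max_t\Big[\big|\hat\ell(t)-\|t-s\|_f^2\big|-\tfrac12\|t-s\|_f^2\Big]_+$$
has mean at most $C\psi_n\log\log n$. By the definition of $\check s$, every candidate $t$ satisfies $\|s-\check s\|_f^2\le3\|s-t\|_f^2+4\Xi$.

It remains to apply Theorem 3.1 to one candidate, noting that $\psi_{\lfloor n/2\rfloor}\le3\psi_n$. We may assume that $n$ is large. If $w(u)=u^{-\mu}$, take the largest exponent $\mu'\le\mu$ of the grid. The corresponding weight satisfies (D$w$) with constants $A$ and $\varepsilon/2$, and it gives a smaller $\Delta$ and a larger collection. In all cases, the grid contains a value $\kappa\in[\kappa_0,2\kappa_0]$. □
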